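# Exact Acceleration of the Distributed Quasi-Newton Method for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a server trains one model from the messages of many clients. In DQN-Fed (Hamidi & Ye, 2025), each client sends a gradient and a squared Newton decrement. The server then takes the shortest step that gives every client the first-order decrease of its own Newton step. This update is nonlinear even for quadratic losses. We ask which condition number governs it, and whether momentum can replace that number by its square root.

For quadratic clients, we show that DQN-Fed converges only if the clients share a minimizer. Its worst-case rate is then exactly $(\kappa-1)/(\kappa+1)$, where $\kappa$ is a *joint condition number* of the Hessians. This number never exceeds the condition number of a positive definite linear combination of the Hessians, and it can be arbitrarily smaller than all of them.

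Our main result is that the nonlinear update, with a suitable momentum, satisfies Pell's identity for Chebyshev polynomials exactly. One extra vector at the server therefore gives the minimax-optimal Chebyshev bound, with rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and no extra communication. We also give a parameter-free version with the optimal leading constant, and a local extension to non-quadratic losses.

## 1 Introduction

FL lets clients train a shared model while keeping their data (McMahan et al., 2017). Its main cost is the number of communication rounds, which for gradient averaging grows with the condition number of the average loss. Second-order methods reduce this dependence by communicating curvature information (Safaryan et al., 2022).

An averaged direction may also serve some clients much better than others. Hamidi & Ye (2025) designed DQN-Fed to address speed and fairness together. Besides its gradient, a client sends one scalar, the rate at which its own Newton step would reduce its loss. The server matches all these rates at once.

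To do so, the server combines the gradients with weights that change in every round and can be negative. This raises a question: *what condition number does such a server see, and can momentum take its square root?*

For Hessians $H_1,\dots,H_K$, the answer to the first part is

$$
\kappa=\max\left\{\frac{\|x\|^2}{\|y\|^2}\;:\;y\neq0,\quad x^\top H_kx=y^\top H_ky\ \text{ for all }k\right\}.\tag{1}
$$

Every client adds a constraint, so adding clients can only lower $\kappa$. The answer to the second part is yes, with no loss in the constants. We call the resulting method **C**hebyshev DQN-Fed (CDQN-Fed).

The paper makes the following contributions:

- We determine when DQN-Fed converges on quadratics, and its exact worst-case rate. Unless it finishes in one round, it is never superlinear.
- We prove an exact error identity for CDQN-Fed. It gives the Chebyshev bound in terms of $\kappa$, independently of the dimension and the number of clients. No deterministic server using the same messages has a better dimension-free guarantee in $\kappa$.
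- We remove the need to know $\kappa$, and we extend the bound locally to smooth losses.
- We derive a per-client $O(1/T^2)$ bound, and a two-vector accelerated recurrence for linear systems with several preconditioners.

## 2 Related Works

• **Fair aggregation in FL.** FedMGDA+ (Hu et al., 2022), AdaFed (Hamidi & Yang, 2024), DQN-Fed and FedPCD (Irshaid et al., 2026) control the directional derivative of every client. Accelerated multi-objective rates (Tanabe et al., 2023; Sampaio, 2025) are stated through constants of the individual objectives or of a fixed scalarization.

• **Acceleration for one quadratic.** Chebyshev semi-iteration is classical for linear maps (Golub & Varga, 1961), and the matching lower bound is due to Nemirovski (1992). With one client, DQN-Fed is gradient descent with twice the Polyak step. Goujaud et al. (2022) gave an instance-optimal heavy-ball acceleration of that step, and theirs is the closest earlier work. Their analysis uses polynomials in a single Hessian. Bello-Cruz (2026) compares the related circumcentered-reflection map with Chebyshev-accelerated alternating projections, and asks about accelerating the nonlinear map itself.

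• **Several matrices.** Multipreconditioned conjugate gradients combine several directions per iteration, but in general have no short recurrence (Bridson & Greif, 2006). Subspace-search methods retain the accelerated bound of a fixed objective when directions are added (Drori & Taylor, 2020). With arbitrarily varying preconditioners, conjugate gradients can be as slow as steepest descent, even with full memory (Knyazev & Lashuk, 2007). Greenbaum & Gurvits (1994) studied the gap between combining matrices separately for each vector and fixing one combination for all vectors. To our knowledge, the better, vector-dependent rate has not previously been accelerated.

• **Symmetry of consecutive iterates.** For one matrix, the symmetry used below underlies the two-step behavior of optimal gradient methods (Akaike, 1959; Forsythe, 1968). The monotonicity in Theorem 4.3(ii) adapts a known property of restarted GMRES (Vecharynski & Langou, 2010).

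## 3 Notation and Preliminaries

### 3.1 Notation

Models lie in $\mathbb R^n$, with inner product $x\cdot y$ and Euclidean norm $\|x\|$. We write $[K]=\{1,\dots,K\}$. Client $k$ has loss $f_k$, and its message at $\theta$ is

$$
g_k(\theta)=\nabla f_k(\theta),\qquad d_k(\theta)=g_k(\theta)^\top\big(\nabla^2f_k(\theta)\big)^{-1}g_k(\theta).
$$

All clients take part in every round, and messages are exact. Except in Theorem 4.7, the losses are

$$
f_k(\theta)=\tfrac12(\theta-\theta_k^\star)^\top H_k(\theta-\theta_k^\star),\qquad H_k\succ0,\qquad L_k=\|H_k\|.
$$

The Hessians need not commute. If all $\theta_k^\star$ coincide, we call their value the *common minimizer* $\theta^\star$ and put $R=\|\theta^0-\theta^\star\|$.

### 3.2 Preliminaries and Definitions

#### 3.2.1 The server map

**Definition 3.1.** Let

$$
\mathcal A(x)=\{y:\ g_k(x)\cdot(x-y)=d_k(x)\ \text{ for all }k\in[K]\}.
$$

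When this affine set is nonempty, $\Phi(x)$ denotes its point nearest to $x$.

The step of Hamidi & Ye (2025) lies in the span of the gradients. By their Theorem 4.1 and their choice of global learning rate, it satisfies the equations above. Hence DQN-Fed is $\theta^{t+1}=\Phi(\theta^t)$. Definition 3.1 also covers linearly dependent gradients.

#### 3.2.2 The joint condition number

Let $\kappa$ be given by (1). Let $\kappa_{\rm mix}$ be the infimum of the condition numbers of the positive definite matrices $H=\sum_k\lambda_kH_k$, where $\lambda\in\mathbb R^K$. A feasible pair in (1) has $x^\top Hx=y^\top Hy$ for every such $H$. So the maximum in (1) is attained, and

$$
1\le\kappa\le\kappa_{\rm mix}\le\operatorname{cond}\Big(\sum_kH_k\Big).
$$

For identical Hessians, $\kappa$ is the usual condition number. Put

$$
\rho=\frac{\kappa-1}{\kappa+1},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
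$$

Call $u,v$ *conjugate* if $u^\top H_kv=0$ for all $k$. For one matrix, the next lemma is Wielandt's inequality.

**Lemma 3.2.** Conjugate vectors satisfy $u\cdot v\le\rho\|u\|\|v\|$. If $\rho>0$, equality holds for some conjugate unit vectors.

*Proof.* For conjugate unit vectors, $(x,y)=(u+v,u-v)$ is feasible in (1). Thus $(1+u\cdot v)/(1-u\cdot v)\le\kappa$, which is the inequality.

Conversely, let $(x,y)$ attain (1). Then $u=x+y$ and $v=x-y$ are conjugate, and

$$
u\cdot v=\|x\|^2-\|y\|^2=\tfrac\rho2\big(\|u\|^2+\|v\|^2\big)\ge\rho\|u\|\|v\|.
$$

If $\rho>0$, both vectors are nonzero and can be normalized. ∎

#### 3.2.3 Chebyshev polynomials

Let $C_t$ and $U_t$ be the Chebyshev polynomials of the first and second kind, with $U_{-1}=0$ and $U_0=1$. At an argument $\xi$, they satisfy

$$
U_{t+1}+U_{t-1}=2\xi U_t,\qquad U_{t+1}-U_{t-1}=2C_{t+1},\qquad C_{t+1}^2-(\xi^2-1)U_t^2=1.\tag{2}
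$$

The last relation is Pell's identity. We also use $C_t(\cosh\alpha)=\cosh(t\alpha)$ and $\operatorname{arccosh}(1/\rho)=\log(1/q)$.

## 4 Motivation and Methodology

### 4.1 Motivation

With a common minimizer, the error of DQN-Fed evolves as $e^{t+1}=(I-\sum_k\lambda_k^tH_k)e^t$, where $\lambda^t$ depends on $e^t$. These matrices vary with $t$ and do not commute. The usual proof of acceleration, which writes the error as a polynomial in one matrix, is therefore unavailable. Comparing with one fixed combination of the Hessians would at best give a bound in $\kappa_{\rm mix}$.

We look instead for a property of $\Phi$ that momentum preserves and that can replace linearity.

### 4.2 Methodology

The construction has two stages: (i) showing that rate matching is a symmetric relation preserved by momentum, and (ii) choosing the momentum so that a quadratic form is conserved.

#### 4.2.1 *Stage* 1, reciprocity

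Consider the recursion

$$
\theta^{t+1}=\Phi(\theta^t)+\beta_t\big(\Phi(\theta^t)-\theta^{t-1}\big),\qquad\beta_0=0,\quad\theta^{-1}=\theta^0.\tag{3}
$$

**Lemma 4.1.** We have $y\in\mathcal A(x)$ if and only if $x\in\mathcal A(y)$. If $\mathcal A(\theta^0)\ne\emptyset$, then (3) is well defined for all real $\beta_1,\beta_2,\dots$. Moreover, $\theta^{t+1}\in\mathcal A(\theta^t)$ for $t\ge0$, and $\theta^{t-1}\in\mathcal A(\theta^t)$ for $t\ge1$.

*Proof.* Substituting the messages gives

$$
g_k(x)\cdot(x-y)-d_k(x)=-(x-\theta_k^\star)^\top H_k(y-\theta_k^\star),\tag{4}
$$

which is symmetric in $x$ and $y$.

By definition, $\theta^1\in\mathcal A(\theta^0)$. If $\theta^t\in\mathcal A(\theta^{t-1})$, then $\theta^{t-1}\in\mathcal A(\theta^t)$, so $\Phi(\theta^t)$ exists. The point $\theta^{t+1}$ is an affine combination of two points of $\mathcal A(\theta^t)$, so it also belongs to that set. ∎

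#### 4.2.2 *Stage* 2, finding the momentum

Fix $\sigma\in(0,1]$. Define the momentum and an extrapolated output by

$$
w_t=U_t(1/\sigma),\qquad\beta_t=\frac{w_{t-1}}{w_{t+1}},\qquad z^{t+1}=\frac{\theta^{t+1}-\beta_t\theta^{t-1}}{1-\beta_t}.\tag{5}
$$

These weights are of the second kind, whereas the textbook Chebyshev method uses the first kind.

**Theorem 4.2 (Pell identity for the server map).** Suppose the clients have a common minimizer. Under (3) and (5), for every $t\ge0$,

$$
C_{t+1}(1/\sigma)^2\,\|z^{t+1}-\theta^\star\|^2+w_t^2\left(\|\theta^t-\theta^\star\|^2-\frac{\|\Phi(\theta^t)-\theta^\star\|^2}{\sigma^2}\right)=R^2.\tag{6}
$$

*Proof.* Translate so that $\theta^\star=0$. By (4), $\mathcal A(\theta^t)$ is the linear subspace of vectors conjugate to $\theta^t$, and $\Phi(\theta^t)$ is the orthogonal projection of $\theta^t$ onto it. Put

$$
p_t=w_t\theta^t,\qquad y_t=\frac{w_t}{\sigma}\Phi(\theta^t),\qquad s_{t+1}=C_{t+1}(1/\sigma)\,z^{t+1}.
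$$

In particular, $p_{-1}=0$. Equations (2), (3) and (5) give

$$
s_{t+1}=y_t-p_{t-1}=p_{t+1}-y_t.\tag{7}
$$

By Lemma 4.1, both $p_{t-1}$ and $p_{t+1}$ lie in $\mathcal A(\theta^t)$. The vector $p_t/\sigma-y_t$ is orthogonal to that subspace. Therefore

$$
y_t\cdot p_{t\pm1}=\tfrac1\sigma\,p_t\cdot p_{t\pm1}.
$$

Define

$$
Q_t=\|p_t\|^2-\tfrac2\sigma\,p_t\cdot p_{t-1}+\|p_{t-1}\|^2.
$$

Expanding the two expressions in (7) gives

$$
\|s_{t+1}\|^2=Q_t+\|y_t\|^2-\|p_t\|^2=Q_{t+1}+\|y_t\|^2-\|p_t\|^2.\tag{8}
$$

Hence $Q_t=Q_0=R^2$ for all $t$, and (8) becomes (6). ∎

> **Summary.** With the momentum (5):
>
> **(i)** every step still gives each client its Newton rate, $g_k(\theta^t)\cdot(\theta^t-\theta^{t+1})=d_k(\theta^t)$;
>
> **(ii)** if $\Phi$ contracts the error by a factor $\sigma$ at the last broadcast model, the output satisfies the full Chebyshev bound.

### 4.3 CDQN-Fed Algorithm

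The clients do exactly what they do in DQN-Fed. The server stores two models between rounds.

> **Algorithm 1: CDQN-Fed.**
>
> **Input:** initial model $\theta^0$, number of rounds $T$, parameter $\sigma\in(0,1]$.
>
> Set $\theta^{-1}=\theta^0$, $w_{-1}=0$ and $w_0=1$. For $t=0,\dots,T-1$:
>
> 1. The server broadcasts $\theta^t$.
> 2. Each client returns $g_k(\theta^t)$ and $d_k(\theta^t)$.
> 3. The server computes $\Phi(\theta^t)$, $\;w_{t+1}=2w_t/\sigma-w_{t-1}$ and $\beta_t=w_{t-1}/w_{t+1}$.
> 4. The server obtains $\theta^{t+1}$ from (3).
>
> **Output:** $z^T$ from (5).

### 4.4 Convergence results

The results form two sets.

**Set 1:** Theorem 4.3 identifies when rate matching can converge, and how fast DQN-Fed is.

**Set 2:** Theorems 4.4–4.7 give the rate of CDQN-Fed, its optimality, and two extensions.

**Theorem 4.3 (Exact behavior of DQN-Fed).**

(i) Suppose there is no common minimizer and $\mathcal A(\theta^0)\neq\emptyset$. For every choice of momentum in (3),

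$$
\|\theta^{t+1}-\theta^t\|^2\ge\min_\theta\max_k\frac{2f_k(\theta)}{L_k}>0,
$$

so the iterates do not converge. Without momentum they oscillate, in the sense that $\sum_{t\ge1}\|\theta^{t+1}-\theta^{t-1}\|^2\le\|\theta^1-\theta^0\|^2$.

(ii) Suppose there is a common minimizer. Then $\|\Phi(x)-\theta^\star\|\le\rho\|x-\theta^\star\|$ for all $x$. Unless $\theta^1=\theta^\star$, the ratios $\|\theta^{t+1}-\theta^\star\|/\|\theta^t-\theta^\star\|$ of DQN-Fed are positive and nondecreasing. If $\rho>0$, they all equal $\rho$ for some initial model.

In particular, the quadratic rate in Corollary 4.7 of Hamidi & Ye (2025) does not hold for this update, even with exact Hessians. The argument for that rate starts from a matrix-preconditioned step, which differs from $\Phi$.

In view of part (i), we assume a common minimizer from here through Corollary 4.8.

**Theorem 4.4 (Convergence rate of CDQN-Fed).** Let $\xi=\max\{1,\rho/\sigma\}$. For every $T\ge1$,

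$$
\|z^T-\theta^\star\|\le\frac{C_T(\xi)}{C_T(1/\sigma)}\,R.\tag{9}
$$

For any Hessians with $\rho\ge\sigma$, some $\theta^0\ne\theta^\star$ gives equality for all $T$. In particular, $\sigma=\rho>0$ gives

$$
\|z^T-\theta^\star\|\le\frac{R}{C_T(1/\rho)}\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^TR.
$$

If $\rho=0$, the first round already finds $\theta^\star$. The next statement is the classical lower bound. We include its proof to check that the decrements do not invalidate it.

**Theorem 4.5 (Optimality).** Fix $K,T\ge1$, $\kappa>1$ and $n\ge2T+2$. Consider a deterministic server that is given $\theta^0$, receives all $f_k$, $g_k$ and $d_k$ at $T$ adaptively chosen models, and outputs $z$. There are clients with a common minimizer and joint condition number $\kappa$ such that $R=1$ and $\|z-\theta^\star\|\ge1/C_T(1/\rho)$.

Thus relative error $\epsilon$ requires at least $\log(1/\epsilon)/\log(1/q)$ rounds in high dimension. The server can match this to leading order without knowing $\kappa$, by monitoring the observable residual $r(x)=\|x-\Phi(x)\|$.

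Start from $x_1=\theta^0$ and $\sigma_1=2/3$. In epoch $j$, run Algorithm 1 from $x_j$ with parameter $\sigma_j$ for

$$
m_j=\big\lceil j/\operatorname{arccosh}(1/\sigma_j)\big\rceil
$$

rounds, and call the output $x_{j+1}$. Let $\sigma_{j+1}$ be the smallest $s\in[\sigma_j,1)$ such that

$$
r(x_{j+1})\le\frac{C_{m_j}(s/\sigma_j)}{C_{m_j}(1/\sigma_j)\sqrt{1-s^2}}\;r(x_j).\tag{10}
$$

This costs no extra round. The residual $r(x_{j+1})$ is observed in the first round of the next epoch, and that round's update does not depend on $\sigma_{j+1}$.

**Theorem 4.6 (Unknown $\kappa$).** Let $\kappa\ge5$, $\epsilon\in(0,1)$ and $\Lambda=\log(1/\epsilon)$. The procedure above produces a model within distance $\epsilon R$ of $\theta^\star$ after at most

$$
\frac{\Lambda+O\big(\Lambda^{3/4}\sqrt{\log\kappa}+\log^2\kappa\big)}{\log(1/q)}
$$

rounds, with an absolute implied constant. If $\kappa<5$, the bound for $\kappa=5$ applies.

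For non-quadratic losses, nearly dependent gradients can amplify Taylor errors in the matching equations. We therefore replace $\Phi(\theta^t)$ in Algorithm 1 by the projection of $\theta^t$ onto

$$
\mathcal S_t=\{y:\ |g_k^t\cdot(\theta^t-y)-d_k^t|\le\tau_k^t\ \text{ for all }k\},
$$

$$
\tau_k^t=\max\big\{(d_k^t)^{5/4},\ |g_k^t\cdot(\theta^t-\theta^{t-1})-d_k^t|\big\}.
$$

Here $g_k^t,d_k^t$ are the messages at $\theta^t$, and the second entry of the maximum is omitted at $t=0$.

**Theorem 4.7 (Non-quadratic losses).** Suppose each $f_k$ has a Lipschitz Hessian near $\theta^\star$, with $\nabla f_k(\theta^\star)=0$ and $H_k=\nabla^2f_k(\theta^\star)\succ0$. Define $\rho$ from these matrices. Fix $T\ge1$ and $\sigma\in(0,1]$ with $\sigma\ge\rho$. The modified algorithm satisfies

$$
\limsup_{\theta^0\to\theta^\star}\frac{\|z^T-\theta^\star\|}{\|\theta^0-\theta^\star\|}\le\frac1{C_T(1/\sigma)}.
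$$

With $\sigma=\rho>0$, restarting every $T$ rounds therefore converges locally, with asymptotic per-round factor at most $2^{1/T}q$.

Theorems 4.3–4.7 are proved in Appendices A–E. We return to quadratic losses for two corollaries.

**Corollary 4.8 (Per-client rate).** With $\sigma=1$, that is, $\beta_t=t/(t+2)$, every client satisfies

$$
f_k(\theta^t)\le\frac{L_kR^2}{2(t+1)^2}.
$$

*Proof.* Here $w_t=t+1$, and $Q_t=R^2$ reads $\|p_t-p_{t-1}\|=R$. Since $p_t$ and $p_{t-1}$ are conjugate,

$$
2(t+1)^2f_k(\theta^t)=p_t^\top H_kp_t\le(p_t-p_{t-1})^\top H_k(p_t-p_{t-1})\le L_kR^2.\qquad∎
$$

This guarantee needs no tuning, and it does not depend on the number or the curvature of the other clients.

**Corollary 4.9 (Several preconditioners).** Let $F$ be a quadratic with Hessian $A\succ0$ and minimizer $x^\star$, and let $M_1,\dots,M_K\succ0$. Let $\Psi(x)$ minimize $F$ over $x+\operatorname{span}_k\{M_k\nabla F(x)\}$. With $\Psi$ in place of $\Phi$, Theorems 4.4 and 4.6 hold in the norm $\|A^{1/2}(\cdot)\|$, with $\kappa$ the joint condition number of the matrices $A^{1/2}M_kA^{1/2}$.

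*Proof.* In the variable $e=A^{1/2}(x-x^\star)$, the map $\Psi$ projects $e$ onto the orthogonal complement of the vectors $A^{1/2}M_kA^{1/2}e$. This is $\Phi$ for those matrices. The affine combinations in (3) and (5) commute with the change of variable. ∎

Taking $F=\sum_kf_k$ and $M_k=H_k^{-1}$ covers clients with different minimizers. It does require more communication, because each iteration multiplies $K$ directions by $A$.

**Remark 4.10.** The global results concern quadratics in exact arithmetic. We do not analyze client sampling or BFGS approximations of $d_k$, and we do not claim that every loss decreases in every round. A quadratic client that knows its minimum value needs no Hessian inverse, since $d_k$ is twice its excess loss.

## 5 Examples

The following examples are exact calculations. We report no numerical experiments.

### 5.1 Three Clients That Beat Every Fixed Combination

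Let $A\succ0$ have extreme eigenvalues $1$ and $\kappa_0$, and let $0<\delta\le1$. Take $H_k=\delta B_k\oplus A$, where

$$
B_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad B_2=\begin{pmatrix}3/2&0\\0&1/2\end{pmatrix},\qquad B_3=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.
$$

Subtracting the constraints in (1) gives $x_1^2-x_2^2=y_1^2-y_2^2$ and $x_1x_2=y_1y_2$. Thus $(x_1,x_2)=\pm(y_1,y_2)$, and the remaining blocks have equal $A$-norm. It follows that $\kappa=\kappa_0$.

A positive definite combination can be normalized so that $\sum_k\lambda_k=1$. Its second block is then $A$, and its first block has trace $2\delta$. Its condition number is therefore at least $\kappa_0/\delta$, with equality for $H_1$. So $\kappa_{\rm mix}/\kappa=1/\delta$ is unbounded.

The table gives the leading terms of the resulting guarantees for large $\kappa_0$.

| Method | Rounds divided by $\log(1/\epsilon)$ |
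|---|---|
| Chebyshev iteration on the best positive definite combination | $\frac12\sqrt{\kappa_0/\delta}$ |
| DQN-Fed | $\frac12\kappa_0$ |
| CDQN-Fed | $\frac12\sqrt{\kappa_0}$ |

### 5.2 Two Conflicting Clients

Let $H_1=H_2=I$ on $\mathbb R^2$, with minimizers $(\pm1,0)$. For $h\ne0$, we have $\Phi(0,h)=(0,-1/h)$. The orbit has period two, and unless $|h|=1$, both losses rise in every other round.

Multiplying the step by $\eta\in(0,1)$ gives the map $h\mapsto(1-\eta)h-\eta/h$. The two preimages $h_\pm$ of $y$ increase with $y$ and satisfy

$$
\tan(\arctan h_++\arctan h_-)=y.
$$

So the map preserves the standard Cauchy law, an instance of a classical phenomenon (Letac, 1977). If $h$ starts with that law, it keeps that law under every deterministic damping schedule in $(0,1)$.

## 6 Conclusion

On quadratics, matching the clients' Newton rates is a symmetric relation between consecutive models. This symmetry prevents DQN-Fed from converging superlinearly. It also yields an exact Pell identity under momentum. With a common minimizer, the server therefore attains the optimal Chebyshev bound for a condition number that can be far smaller than that of any positive definite combination of the Hessians. Whether this survives client sampling remains open.

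## A Proof of Theorem 4.3

(i) By Lemma 4.1 and (4),

$$
f_k(\theta^t)+f_k(\theta^{t+1})=\tfrac12(\theta^{t+1}-\theta^t)^\top H_k(\theta^{t+1}-\theta^t)\le\tfrac{L_k}2\|\theta^{t+1}-\theta^t\|^2.
$$

This gives the lower bound. The minimum over $\theta$ is attained by coercivity, and it is positive because the losses have no common zero.

Without momentum, $\theta^{t+1}$ is the projection of $\theta^t$ onto an affine set that contains $\theta^{t-1}$, for $t\ge1$. Therefore

$$
\|\theta^t-\theta^{t-1}\|^2=\|\theta^{t+1}-\theta^t\|^2+\|\theta^{t+1}-\theta^{t-1}\|^2.
$$

Summing over $t$ proves the second claim.

(ii) Take $\theta^\star=0$. The vector $\Phi(x)$ is an orthogonal projection of $x$ and is conjugate to $x$. Lemma 3.2 gives

$$
\|\Phi(x)\|^2=x\cdot\Phi(x)\le\rho\|x\|\|\Phi(x)\|.
$$

Along DQN-Fed, $\theta^t\in\mathcal A(\theta^{t+1})$, so

$$
\|\theta^{t+1}\|^2=\theta^t\cdot\theta^{t+1}=\theta^t\cdot\theta^{t+2}\le\|\theta^t\|\|\theta^{t+2}\|.
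$$

This proves positivity and monotonicity of the ratios.

Finally, let $u,v$ be the extremal unit pair of Lemma 3.2. Then $\Phi(u)\cdot v=u\cdot v=\rho$, while $\|\Phi(u)\|\le\rho$. Equality in Cauchy–Schwarz, and symmetry between $u$ and $v$, give

$$
\Phi(u)=\rho v,\qquad\Phi(v)=\rho u.\tag{11}
$$

Since $\Phi$ is homogeneous of degree one, all ratios equal $\rho$ when $\theta^0=u$. ∎

## B Proof of Theorem 4.4

Use the notation from the proof of Theorem 4.2. Theorem 4.3(ii) gives $\|y_t\|\le\xi\|p_t\|$.

We prove $\|p_t\|\le U_t(\xi)R$ by induction. It holds at $t=0$. If it holds at $t$, then (8) and Pell's identity give

$$
\|s_{t+1}\|^2\le R^2+(\xi^2-1)U_t(\xi)^2R^2=C_{t+1}(\xi)^2R^2.\tag{12}
$$

By (7) and (2),

$$
\|p_{t+1}\|\le\|y_t\|+\|s_{t+1}\|\le\big(\xi U_t(\xi)+C_{t+1}(\xi)\big)R=U_{t+1}(\xi)R.
$$

This completes the induction, and (12) is (9).

If $\sigma\le\rho$, start at the vector $u$ in (11). The recursion $p_{t+1}=2y_t-p_{t-1}$ gives $p_t=U_t(\xi)u$ for even $t$, and $p_t=U_t(\xi)v$ for odd $t$. Hence $s_T=(p_T-p_{T-2})/2$ has norm $C_T(\xi)$, which is equality in (9). ∎

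## C Proof of Theorem 4.5

Assume $\theta^0=0$, and put $C=C_T(1/\rho)$. Let $\mu_j=1-\rho\cos(j\pi/T)$ for $0\le j\le T$, and let $\ell_j$ be the Lagrange polynomials of these nodes.

The sign of $\ell_j(0)$ is $(-1)^j$. Interpolating $C_T((1-\mu)/\rho)$ therefore shows that $\sum_j|\ell_j(0)|=C$.

Let $A=\operatorname{diag}(\mu_j)$ and $a_j=\sqrt{|\ell_j(0)|/C}$, so that $\|a\|=1$. Every polynomial $P$ of degree at most $T$ with $P(0)=1$ satisfies

$$
1=\sum_j\ell_j(0)P(\mu_j)\le C\sum_ja_j^2|P(\mu_j)|\le C\|P(A)a\|.
$$

Thus $a$ has distance at least $1/C$ from $\operatorname{span}\{Aa,\dots,A^Ta\}$.

The vectors $Aa,\dots,A^{T+1}a$ are independent, because the $\mu_j$ are distinct and nonzero and every $a_j\ne0$. Orthonormalize them in order. In this basis, $A$ becomes a tridiagonal matrix $\hat A$, and $a$ becomes a vector $\hat a$. The vector $\hat A\hat a$ is supported on the first coordinate, and $|\hat a_{T+1}|\ge1/C$.

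For $V$ with orthonormal columns $v_1,\dots,v_{T+1}\in\mathbb R^n$, give every client the Hessian and minimizer

$$
H=V\hat AV^\top+I-VV^\top,\qquad\theta^\star=V\hat a.
$$

The extreme eigenvalues of $H$ are $1\pm\rho$, so the joint condition number is $\kappa$.

After query $t$, choose $v_t$ orthogonal to the earlier columns and to all queries so far. After the output, choose $v_{T+1}$ orthogonal to the earlier columns, all queries, and $z$. This is possible because $n\ge2T+2$.

If $x$ is query $t$, then $V^\top x$ is supported on its first $t-1$ coordinates. By tridiagonality, the gradient at $x$ depends only on $v_1,\dots,v_t$. So does

$$
d_k(x)=2f_k(x)=(V^\top x-\hat a)^\top\hat A(V^\top x-\hat a)+\|x\|^2-\|V^\top x\|^2.
$$

All replies can therefore be given before the later columns are chosen, and they agree with the final instance. Finally,

$$
\|z-\theta^\star\|\ge|v_{T+1}\cdot\theta^\star|=|\hat a_{T+1}|\ge1/C.\qquad∎
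$$

## D Proof of Theorem 4.6

The proof uses $\rho$ only as an upper bound on the contraction factor. We may therefore assume $\kappa\ge5$, so that $\sigma_1\le\rho$.

Orthogonality of the projection and Theorem 4.3(ii) give

$$
\sqrt{1-\rho^2}\,\|x-\theta^\star\|\le r(x)\le\|x-\theta^\star\|.\tag{13}
$$

If $\sigma_j\le\rho$, then (9) and (13) show that $s=\rho$ satisfies (10). By induction, the procedure is well defined and $\sigma_j\le\sigma_{j+1}\le\rho$.

Put $\alpha_j=\operatorname{arccosh}(1/\sigma_j)$ and $\alpha=\log(1/q)$. Then

$$
2/\sqrt\kappa\le\alpha\le\alpha_{j+1}\le\alpha_j<1.
$$

Define $b_j\ge0$ by $\cosh b_j=\sigma_{j+1}/\sigma_j$, so that $\cosh b_j\cosh\alpha_{j+1}=\cosh\alpha_j$. The function $x\mapsto\log\cosh\sqrt x$ is concave and vanishes at zero, so it is subadditive. It follows that $b_j^2+\alpha_{j+1}^2\le\alpha_j^2$.

Write $\delta_j=b_j/\alpha_j\in[0,1]$ and $\ell=\log\kappa$. Then

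$$
\sum_j\delta_j^2\le\sum_j\Big(1-\frac{\alpha_{j+1}^2}{\alpha_j^2}\Big)\le2\log\frac{\alpha_1}{\alpha}\le\ell.
$$

We have $2/\sqrt{1-\rho^2}=(\kappa+1)/\sqrt\kappa\le\kappa$ and $m_j\alpha_j\ge j$. Hence (10), at $s=\sigma_{j+1}$, implies

$$
r(x_{j+1})\le\kappa\,e^{m_j(b_j-\alpha_j)}\,r(x_j)\le\kappa\,e^{-j(1-\delta_j)}\,r(x_j).
$$

Let $S_J=J(J+1)/2$. Multiplying these inequalities, and using (13) and Cauchy–Schwarz, gives

$$
\|x_{J+1}-\theta^\star\|\le R\exp\big(-S_J+J^{3/2}\sqrt\ell+(J+1)\ell\big).
$$

Let $J$ be the first positive integer for which the exponent is at most $-\Lambda$. Then $J=O(\sqrt\Lambda+\ell)$. By minimality,

$$
S_J+J\le\Lambda+J^{3/2}\sqrt\ell+J\ell+2J=\Lambda+O\big(\Lambda^{3/4}\sqrt\ell+\ell^2\big).
$$

The number of rounds is $\sum_{j\le J}m_j\le S_J/\alpha+J\le(S_J+J)/\alpha$. ∎

## E Proof of Theorem 4.7

Take $\theta^\star=0$. All estimates are as $R\to0$, with the losses, $\sigma$ and $T$ fixed. Let $\phi^t$ be the projection of $\theta^t$ onto $\mathcal S_t$.

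**Approximate conjugacy.** Taylor expansion gives

$$
g_k(x)=H_kx+O(\|x\|^2),\qquad d_k(x)=g_k(x)\cdot x+O(\|x\|^3)=\Theta(\|x\|^2).
$$

Since $\|x\|^3=o(d_k(x)^{5/4})$, we have $0\in\mathcal S_t$ whenever $\theta^t$ is sufficiently small. In that case $\|\phi^t\|\le\|\theta^t\|$. By induction, all points in the first $T$ rounds are well defined and are $O(R)$.

For $x,y=O(R)$,

$$
g_k(x)\cdot(x-y)-d_k(x)=-x^\top H_ky+O(R^3).\tag{14}
$$

We claim that $\tau_k^t$, $(\theta^t)^\top H_k\phi^t$ and $(\theta^t)^\top H_k\theta^{t+1}$ are all $o(R^2)$. At $t=0$, this follows from $\tau_k^0=O(R^{5/2})$, (14) and $\theta^1=\phi^0$. If it holds at $t-1$, then (14) gives $\tau_k^t=o(R^2)$. The second estimate follows from $\phi^t\in\mathcal S_t$, and the third from the momentum update.

Define $p_t$, $s_{t+1}$ and $Q_t$ as in Theorem 4.2, and put $y_t=w_t\phi^t/\sigma$. Equation (7) still holds. The pairs $(p_t,y_t)/R$ are bounded, and all their limit points are conjugate pairs. By Lemma 3.2 and compactness,

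$$
p_t\cdot y_t\le\rho\|p_t\|\|y_t\|+o(R^2).\tag{15}
$$

**The conserved form becomes nonincreasing.** Put $\nu_t=p_t/\sigma-y_t$. The convex set $\mathcal S_t$ contains $0$, and it contains $\theta^{t-1}$ for $t\ge1$. Since $0\le\sigma w_{t-1}/w_t\le1$ and $w_{-1}=0$, it contains $\sigma w_{t-1}\theta^{t-1}/w_t$ for all $t\ge0$. The projection inequality at this point, multiplied by $(w_t/\sigma)^2$, reads

$$
\nu_t\cdot(y_t-p_{t-1})=\nu_t\cdot s_{t+1}\ge0.\tag{16}
$$

Expanding (7) now gives

$$
\begin{aligned}
\|s_{t+1}\|^2&=Q_t+\|y_t\|^2-\|p_t\|^2+2\nu_t\cdot p_{t-1}\\
&=Q_{t+1}+\|y_t\|^2-\|p_t\|^2+2\nu_t\cdot p_{t+1}.
\end{aligned}
$$

Thus $Q_{t+1}-Q_t=-4\nu_t\cdot s_{t+1}\le0$, and so $Q_t\le R^2$.

By (16), $\nu_t\cdot p_{t-1}\le\nu_t\cdot y_t$. Substituting this into the first expansion, and using (15) and $\rho\le\sigma$, gives

$$
\|s_{t+1}\|^2\le R^2-\|p_t\|^2-\|y_t\|^2+\tfrac2\sigma\,p_t\cdot y_t\le R^2+o(R^2).
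$$

Taking $t=T-1$ proves the theorem. ∎
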